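# The Exact Accuracy Exponent of Offline Value-Function Selection under Multi-step Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

BVFT-PE [ZJ21] selects a policy's $Q$-function from a finite list using $\tilde O(\epsilon^{-4})$ offline transitions. It assumes that every one-step transition has bounded density with respect to the data distribution. We study the problem when only the target policy's $k$-step transitions have density at most $C$, and one step of the policy inflates the data distribution by at most a factor $B>1$.

For i.i.d. one-step data, a list containing the true $Q$-function, and $C\ge B^{k+1}/(B-1)$, we prove that the minimax sample size is $\epsilon^{-p^\star+o(1)}$ as $\epsilon\to0$. The exponent $p^\star$ is an explicit function of $k$, $B$ and the discount factor $\gamma$. It equals 2 exactly when $\gamma\sqrt B\cos\frac{\pi}{k+1}\le1$. It can exceed 4 already for $k=2$, and in the limit $\gamma\to1$ it grows as a tower of exponentials in $k$. The lower bound applies to every estimator and needs only two candidates and stationary logged data. The exponent is attained by a tournament that has no discretization resolution and does not know $k$, $B$ or $C$.

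## 1 Introduction and Related Works

Tuning an offline reinforcement learning (RL) pipeline requires choosing among value functions using held-out transitions. Building on the tournament of [XJ21], Zhang and Jiang [ZJ21] propose BVFT-PE for this task. Their Theorem 4 shows that it finds an $\epsilon$-accurate candidate, if the list contains the true $Q$-function, from $\tilde O(\epsilon^{-4})$ transitions and with no auxiliary function class.

The guarantee rests on *pushforward concentrability*: from every state-action pair, the next state must have bounded density with respect to the data. Randomness must therefore spread over a sizable part of the state space in a single step. This is hard to justify in the domains that motivate the method. A stack of video frames shares all but one frame with its successor. In a deterministic simulator, noise from a stochastic actor needs several steps to reach all coordinates. In such systems a density bound is plausible only for the $k$-step transition, for some $k>1$. This leads to our question:

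> **How much harder is value-function selection when smoothing takes $k$ steps instead of one?**

Earlier work does not determine the cost. Foster et al. [FKSX22] and Jia et al. [JRSW24] show that ordinary concentrability cannot replace the pushforward condition. When the data come from a policy, however, their lower bounds grow only by letting the concentrability coefficient grow. Jia et al. also characterize hardness through the concentrability of an aggregated model, which leaves open how large that quantity is under multi-step smoothing. On the positive side, [LZA+25] and [LSK26] give tournaments with faster rates under matrix-conditioning or coercivity conditions, or with access to occupancy ratios. In our notation, [LSK26] observe that $\gamma\sqrt B<1$ implies coercivity.

We answer the question for i.i.d. one-step data. Let $C$ bound the $k$-step densities, let $B>1$ be the one-step concentrability coefficient, and let $H=1/(1-\gamma)$. For stationary logged data, $B$ can be taken to be the largest one-step importance ratio. Define
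$$
w_k(p):=\max\Big\{\sum_{j=1}^{k-1}y_j^{p-1}y_{j+1}\ :\ y\ge0,\ \sum_{j=1}^k y_j^p=1\Big\}, \tag{1}
$$
$$
\rho(p):=\gamma B^{1/p}w_k(p),\qquad p^\star:=\inf\{p\ge2:\rho(p)<1\}. \tag{2}
$$
We make two contributions.

1. **A selector that attains $p^\star$ (Section 4).** For every $p\ge2$ with $\rho(p)<1$, one resolution-free tournament succeeds with $\tilde O(C(H/\epsilon)^p)$ samples when the list contains $Q^\pi$. The hidden constant depends on $k$, $B$, $p$ and $1-\rho(p)$. The guarantee extends to lists that contain only a sup-norm approximation of $Q^\pi$.

2. **A matching lower bound (Section 5).** For every $p\ge2$ with $\rho(p)>1$, every estimator needs $\Omega(C(H/\epsilon)^p)$ samples, provided $\epsilon$ is small and $C\ge B^{k+1}/(B-1)$. The hidden constant depends on $k$, $B$, $p$ and a lower bound on $\gamma$.

The exponent grows very quickly with $k$. Take $\gamma=0.99$ and $B=18$, as for uniform logging over 18 actions. Then $p^\star$ equals 2 for $k=1$, lies between 6.5 and 7 for $k=2$, and exceeds 68 for $k=3$. So the $\epsilon^{-4}$ guarantee of [ZJ21] can be improved under its own assumption, but no algorithm extends it in general to two-step smoothing.

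## 2 Preliminaries

**Markov Decision Processes.** We consider an MDP with finite but arbitrarily large state and action spaces, rewards in $[0,R_{\max}]$, discount factor $\gamma\in(0,1)$ and initial distribution $d_0$. Let $V_{\max}=HR_{\max}$. A policy $\pi$ has expected return $J(\pi)$ and value functions $V^\pi$ and $Q^\pi$. We write $x=(s,a)$ and $f(s,\pi)=\mathbb E_{a\sim\pi(\cdot|s)}f(s,a)$. The state-action kernel is $P^\pi(s',a'|x)=P(s'|x)\pi(a'|s')$. Inequalities between distributions are pointwise.

**Offline Data.** As in [ZJ21], we observe $n$ i.i.d. tuples $(x_i,r_i,s_i')$ with $x_i\sim\mu$, $r_i=R(x_i)$ and $s_i'\sim P(\cdot|x_i)$.

**Assumption 1 ($(k,B,C)$-coverage).** The distribution $\mu$ has full support, $d_0\times\pi\le C\mu$, and

1. $\mu P^\pi\le B\mu$;
2. $(P^\pi)^k(\cdot|x)\le C\mu$ for every $x$.

Part 1 holds whenever $\mu$ is stationary for the logging policy $\mu(a|s)$ and $\pi(a|s)\le B\mu(a|s)$. The assumption of [ZJ21], with their constant $C$, implies $(1,C,C)$-coverage.

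**Value-Function Selection.** We are given candidates $Q^1,\dots,Q^L$ with values in $[0,V_{\max}]$, fixed independently of the data. Following [ZJ21], let
$$
\mathrm{err}(Q):=\sup_{\nu\le C\mu}\|Q-Q^\pi\|_{2,\nu},\qquad \epsilon_{\rm approx}:=\min_l\|Q^l-Q^\pi\|_\infty,
$$
where $\nu$ ranges over probability distributions.

The *minimax sample size* $n^\star(\epsilon)$ is the least $n$ for which some estimator achieves $\mathrm{err}\le\epsilon V_{\max}$ with probability at least $2/3$ on every instance with $(k,B,C)$-coverage and $\epsilon_{\rm approx}=0$. The estimator need not return one of the candidates.

## 3 Background: BVFT-PE and State Aggregation

BVFT-PE compares two candidates by grouping the state-action pairs on which both have the same discretized values. It then checks the Bellman equation on average within each group. Under one-step pushforward concentrability, [ZJ21, Theorem 4] shows that $\tilde O(C^2H^4\ln(L/\delta)/\epsilon^4)$ samples give, with probability at least $1-\delta$,
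$$
\mathrm{err}(\hat Q)\le\epsilon V_{\max}+(2+4\sqrt C)H\epsilon_{\rm approx}.
$$

The proof works because averaging transitions within a group preserves a one-step density bound. A $k$-step bound is not preserved. The aggregated chain redraws its state within the current group after every step, so it can follow paths that the real chain never takes.

One consequence of the $k$-step bound remains usable. If $\mu(A)\ll1/C$, the real chain is unlikely to make $k$ consecutive steps into $A$. Its restriction to $A$ is therefore almost nilpotent of order $k$.

Haagerup and de la Harpe [HH92] proved that a Hilbert-space operator with $T^k=0$ satisfies
$$
|\langle g,Tg\rangle|\le\|T\|\cos\tfrac{\pi}{k+1}\,\|g\|^2.
$$
See [GW14] for related bounds on block shifts. We will need an approximate $L_p$ version for Markov kernels (Lemma 6). Its constant is $w_k(p)$, the numerical radius of the $k\times k$ nilpotent Jordan block on $\ell_p$. The value $w_2(p)$ is well known in Banach space theory [MMP10].

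## 4 A Resolution-free Tournament and Its Exponent

We keep the pairwise comparisons of [XJ21] and replace the grid with a sort. Like [LSK26], we build test functions from differences of candidates. Summing residuals along a sorted covariate is a classical specification test [Stu97].

Let $\mathrm{TD}^l_i=Q^l(x_i)-r_i-\gamma Q^l(s_i',\pi)$. For a pair $(l,j)$ and a threshold $t>0$, define
$$
I_t=\{i:|Q^l-Q^j|(x_i)\ge t\},\qquad S_t(l,j)=\sum_{i\in I_t}\operatorname{sgn}\big((Q^l-Q^j)(x_i)\big)\,\mathrm{TD}^l_i .
$$
Given a confidence level $\delta\in(0,1)$, put $\iota=\ln(4nL/\delta)$. The selector returns a candidate $\hat Q$ that minimizes
$$
\mathrm{loss}(l):=\max\Big\{0,\ \max_{j,\,t:\,I_t\ne\emptyset}\Big(\frac{S_t(l,j)}{|I_t|}-V_{\max}\sqrt{\frac{\iota}{|I_t|}}\Big)\Big\}. \tag{3}
$$

**Computation.** Each pair requires one sort and one running sum, for a total of $O(L^2n\log n)$ operations. The selector reads the same $2Ln$ candidate values as BVFT-PE.

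**Theorem 1 (Upper bound).** *Suppose Assumption 1 holds, and fix $p\ge2$ with $\rho:=\rho(p)<1$. With probability at least $1-\delta$,*
$$
\mathrm{err}(\hat Q)\le5H\epsilon_{\rm approx}+2HV_{\max}\Big(\frac{K\,C\,\iota\ln(en)}{n}\Big)^{1/p},\qquad K=\frac{256\,(4B)^k}{(1-\rho)^{2k+2}}.
$$

The proof is in Appendix A.3. The selector does not depend on $p$, because the test function needed for each $p$ is a mixture of the threshold tests in (3).

For $k=1$ we have $\rho=0$. The theorem then gives sample size $\tilde O(C^2H^2\ln(L/\delta)/\epsilon^2)$ under the assumption of [ZJ21]. We have not optimized this special case, since our interest is in $k\ge2$.

To describe the growth of $p^\star$, define the iterated exponentials
$$
\tau_1(\lambda)=0,\qquad \tau_{j+1}(\lambda)=\lambda\,e^{\tau_j(\lambda)-1}.
$$

**Proposition 2 (The exponent).** *Let $B>1$. Then $\rho(p)<1$ for $p>p^\star$, and $\rho(p)>1$ for $2\le p<p^\star$. Moreover:*

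1. *$p^\star=2$ if and only if $\gamma\sqrt B\cos\frac{\pi}{k+1}\le1$.*
2. *For $k=2$, we have $\rho(p)^p=B\gamma^p(p-1)^{p-1}/p^p$. In particular, $p^\star>4$ if and only if $B\gamma^4>256/27$.*
3. *For every $\lambda\in(1,B)$,*
$$
\min\Big\{\tau_k(\lambda),\frac{\ln(B/\lambda)}{\ln(1/\gamma)}\Big\}\ \le\ p^\star\ \le\ \max\Big\{2,\ \min\Big\{\tau_k(eB),\frac{\ln B}{\ln(1/\gamma)}\Big\}\Big\}.
$$

The proof is in Appendix A.2. The numbers in Section 1 follow from part 2 and from part 3 with $\lambda=9$.

As a second example, take $B=2$, as for uniform logging over two actions. Then $p^\star=2$ for all $k\le3$. For $\gamma$ sufficiently close to 1, the exponent exceeds $3$, $22$ and $10^9$ at $k=4$, $5$ and $6$, respectively.

Tower growth occurs for every $B>1$. For $\lambda>1$ we have $\tau_{j+1}\ge\lambda\tau_j$, and once $\tau_j\ge3$ we also have $\tau_{j+1}-2\ge e^{\tau_j-2}$. Taking $\lambda=\sqrt B$ shows that $k=\log^*H+O_B(1)$ already gives $p^\star=\Theta_B(H)$, the largest order possible for any $k$.

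## 5 Matching the Exponent with a Hidden Ladder

We now show that no estimator has a better exponent. We outline the construction in three steps and give the details in Appendix A.4. Hiding randomly planted subsets within nested layers is an idea of [FKSX22], developed further by [JRSW24]. What is new here is the arrangement of $k$ hidden types according to the maximizer of (1).

**Step 1: A Ladder of Increasingly Rare Levels.** Level $\ell$ has data mass proportional to $\theta^{-p\ell}$, for a constant $\theta>1$. In units of $V_{\max}$, the two candidates differ by order $\epsilon$ at the initial state. Their additional disagreement starts at order $\epsilon/H$ and grows like $\theta^\ell$. It reaches constant order at the top of the ladder, which has mass $O((\epsilon/H)^p/C)$.

**Step 2: Hidden Types Enforce Smoothing.** A fraction $u_j$ of each level has hidden type $j\in\{1,\dots,k\}$. A state of type $j<k$ may move $t_j$ levels and become type $j+1$, while type $k$ must leave the ladder. The real chain thus leaves within $k$ steps, although the aggregated chain can keep moving.

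Part 1 of Assumption 1 permits $\theta^{t_j}\le(Bu_{j+1}/u_j)^{1/p}$. The Bellman equation can sustain the disagreement if $\gamma\sum_{j<k}u_j\theta^{t_j}>1$. Optimizing over $u$ gives the condition $\rho(p)>1$.

Some $t_j$ may be negative. Moving down to a heavier level makes room for a very rare type and, for large $p$, loses little of the disagreement. This is the source of the tower.

**Step 3: Making Either Candidate Exact.** Each type also exits, with small probability, to a good or a bad absorbing state. We bias these exits so that one candidate satisfies the Bellman equation at every state. Reversing the biases makes the other candidate exact. The biases average to zero on every level below the top, so only the rare top levels affect what one-step data can reveal.

**Theorem 3 (Lower bound).** *Let $k\ge2$, $B>1$, $p\ge2$ and $\gamma_0\in(0,1)$ satisfy $\gamma_0B^{1/p}w_k(p)>1$. There is $c=c(k,B,p,\gamma_0)>0$ with the following property. Suppose*
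$$
\gamma\in[\gamma_0,1),\qquad C\ge\frac{B^{k+1}}{B-1},\qquad 0<\epsilon\le c,\qquad n\le c\,C\Big(\frac H\epsilon\Big)^p.
$$
*Then there is a finite family of two-action MDPs that share their state space, $R$, $d_0$, $\mu$, a deterministic policy $\pi$ and two candidates, such that:*

1. *In every member, Assumption 1 holds and $Q^\pi$ is a candidate. The distribution $\mu$ is stationary for a logging policy that follows $\pi$ with probability $1/B$. Under $\pi$, the state-action distribution at every time is at most $C\mu$.*
2. *Every estimator, even one that knows the shared objects, has $\mathrm{err}>\epsilon V_{\max}$ with probability at least $3/8$ on some member.*
3. *There is a policy $\pi_0$ with the same $Q$-function in all members, such that every rule for choosing between $\pi$ and $\pi_0$ has regret above $\epsilon V_{\max}$ with probability at least $3/8$ on some member.*

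Combining the two bounds gives our main result.

**Theorem 4 (Minimax exponent).** *Fix $k\ge1$, $B>1$, $\gamma\in(0,1)$, $L\ge2$ and $C\ge B^{k+1}/(B-1)$. Then*
$$
\lim_{\epsilon\to0}\frac{\ln n^\star(\epsilon)}{\ln(1/\epsilon)}=p^\star .
$$

*Proof.* By Theorem 1 and Proposition 2, the upper limit is at most $p^\star$. If $p^\star>2$, apply Theorem 3 with $\gamma_0=\gamma$ to each $p\in[2,p^\star)$, repeating candidates if $L>2$.

If $p^\star=2$, take one action, states $\{0,1\}$ and $R(s)=sR_{\max}$. Let $d_0$, $\mu$ and both transition rows equal $\mathrm{Bernoulli}(1/2\pm2\epsilon/\gamma)$. Both instances have $(k,1,1)$-coverage, and their $Q$-functions differ by $4\epsilon V_{\max}$ everywhere. Since $C\ge4$, point masses are admissible choices of $\nu$ for small $\epsilon$. An accurate estimator must therefore distinguish the two Bernoulli laws, which takes $\Omega(\gamma^2/\epsilon^2)$ samples. ∎

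## 6 Discussion and Conclusion

Selection from one-step data remains polynomial in $1/\epsilon$ under multi-step coverage. For $C\ge B^{k+1}/(B-1)$, the optimal degree is determined by the numerical radius of a Jordan block, and it can be enormous for small $k$. We close with two extensions and the limitations of the result.

**Longer Segments Restore the Parametric Rate.** Suppose each observation contains $k$ consecutive transitions starting from $x_0\sim\mu$. Suppose also that the logging probabilities are recorded and satisfy $\pi(a|s)\le B\mu(a|s)$. Accept a segment with probability
$$
\prod_{i=1}^{k-1}\frac{\pi(a_i|s_i)}{B\mu(a_i|s_i)}.
$$
The acceptance rate is $B^{1-k}$ regardless of $x_0$, and accepted segments follow $\pi$. They yield tuples $(x_0,\sum_{i<k}\gamma^ir_i,s_k)$ with discount $\gamma^k$, the same $Q^\pi$, and $(1,C,C)$-coverage. The proof of Theorem 1 allows random rewards, so the exponent returns to 2. Breaking trajectories into single transitions can therefore be very costly.

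**Selecting $Q^\star$.** Theorems 1 and 4 also hold for $Q^\star$ if Assumption 1 is imposed on every deterministic policy and the TD errors use $\max_{a'}Q^l(s',a')$. Appendix A.5 gives the changes.

**Limitations.** For $C<B^{k+1}/(B-1)$, Theorem 1 still applies, but we do not know whether its exponent is optimal. Our constants deteriorate as $p$ approaches $p^\star$, and the lower bound may require very small $\epsilon$. We do not claim that any benchmark satisfies Assumption 1 with moderate constants or resembles the hard instance. The exponent for segments with more than one but fewer than $k$ transitions is open.

## References

[FKSX22] D. J. Foster, A. Krishnamurthy, D. Simchi-Levi, Y. Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. COLT 2022. arXiv:2111.10919.

[GW14] H.-L. Gau, P. Y. Wu. Upper and lower bounds for numerical radii of block shifts. arXiv:1410.0339.

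[HH92] U. Haagerup, P. de la Harpe. The numerical radius of a nilpotent operator on a Hilbert space. *Proc. Amer. Math. Soc.* 115, 1992.

[JRSW24] Z. Jia, A. Rakhlin, A. Sekhari, C.-Y. Wei. Offline reinforcement learning: Role of state aggregation and trajectory data. COLT 2024. arXiv:2403.17091.

[LSK26] L. van der Laan, V. Syrgkanis, N. Kallus. Model selection for off-policy evaluation via Bellman tournaments. arXiv:2610.35748.

[LZA+25] P. Liu, L. Zhao, S. Agarwal, J. Liu, A. Huang, P. Amortila, N. Jiang. Model selection for off-policy evaluation: New algorithms and experimental protocol. 2025.

[MMP10] M. Martín, J. Merí, M. Popov. On the numerical radius of operators in Lebesgue spaces. arXiv:1011.4785.

[Stu97] W. Stute. Nonparametric model checks for regression. *Ann. Statist.* 25, 1997.

[XJ21] T. Xie, N. Jiang. Batch value-function approximation with only realizability. ICML 2021.

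[ZJ21] S. Zhang, N. Jiang. Towards hyperparameter-free policy selection for offline reinforcement learning. NeurIPS 2021. arXiv:2110.14000.

## Appendix A: Proofs

### A.1 A Recursion for $w_k(p)$

**Lemma 5.** *Fix $k\ge2$ and $p\ge2$, and let $\Lambda=w_k(p)^{-p}$. For $\lambda\ge0$, set $z_1=0$ and, as long as $z_j<p$,*
$$
z_{j+1}=\lambda\Big(\frac{p-1}{p-z_j}\Big)^{p-1}.
$$

1. *The numbers $z_1,\dots,z_k$ are all defined and less than $p$ if and only if $\lambda<\Lambda$.*
2. *For $\lambda=\Lambda$, we have $0=z_1<\dots<z_k=p$. Moreover, for $i<j$ and $y,y'\ge0$,*
$$
\Lambda^{1/p}y^{p-1}y'\le\Big(1-\frac{z_i}p\Big)y^p+\frac{z_j}p\,(y')^p. \tag{4}
$$
3. *The maximum in (1) is attained at a strictly positive vector.*

*Proof.* We construct thresholds $\Lambda_j$ such that $z_1,\dots,z_j<p$ exactly for $\lambda\in[0,\Lambda_j)$, starting with $\Lambda_1=\infty$. By induction, $z_{j+1}$ is continuous and strictly increasing in $\lambda$ on $[0,\Lambda_j)$, vanishes at $0$, and tends to infinity at the right endpoint. It therefore equals $p$ at a unique point $\Lambda_{j+1}<\Lambda_j$.

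Take $\lambda=\Lambda_k$. The sequence $z_j$ is strictly increasing, because $z_2>z_1$ and the recursion map is increasing. For $i<k$, the function
$$
y\mapsto\Lambda_k^{1/p}y^{p-1}y'-(1-z_i/p)y^p
$$
is maximized over $y\ge0$ at $y=\frac{p-1}{p-z_i}\Lambda_k^{1/p}y'$, where it equals $z_{i+1}(y')^p/p$. Since $z_{i+1}\le z_j$, this proves (4) with $\Lambda_k$ in place of $\Lambda$.

Sum this inequality over consecutive coordinates of a vector $y\ge0$. Using $z_1=0$ and $z_k=p$, we get
$$
\Lambda_k^{1/p}\sum_{i<k}y_i^{p-1}y_{i+1}\le\sum_{i\le k}y_i^p.
$$
Equality holds for any positive vector satisfying $y_i=\frac{p-1}{p-z_i}\Lambda_k^{1/p}y_{i+1}$ for all $i<k$. Hence $\Lambda_k=\Lambda$, and all three claims follow. ∎

### A.2 Proof of Proposition 2

For $k=1$ we have $w_1=0$ and $p^\star=2$, so the claims are immediate. Let $k\ge2$. Substituting $u_j=y_j^p$ and setting $u_{k+1}=0$ gives
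$$
w_k(p)^p=\sup_u\Big(\sum_{j=1}^k u_j\,(u_{j+1}/u_j)^{1/p}\Big)^p, \tag{5}
$$
where $u$ ranges over positive probability vectors. For each $u$, this expression is a power mean of order $1/p$. It is therefore nonincreasing in $p$, and it is bounded by the arithmetic mean, which is at most 1.

It follows that $\rho(p)^p=B\gamma^pw_k(p)^p$ is strictly decreasing and at most $B\gamma^p$. It is also continuous, by (1). This proves the opening claim and the bound $p^\star\le\max\{2,\ln B/\ln(1/\gamma)\}$.

For part 1, $w_k(2)$ is half the largest eigenvalue of the path on $k$ vertices, so it equals $\cos\frac{\pi}{k+1}$. For part 2, solve $z_2=p$ in Lemma 5.

For the lower bound in part 3, suppose $p\ge2$ satisfies $\rho(p)<1$ and $p\le\ln(B/\lambda)/\ln(1/\gamma)$. Then $\lambda\le B\gamma^p<\Lambda$, so the recursion with parameter $\lambda$ has $z_k<p$. Also,
$$
z_{j+1}=\lambda\Big(1-\frac{z_j-1}{p-1}\Big)^{-(p-1)}\ge\lambda e^{z_j-1}.
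$$
Hence $p>z_k\ge\tau_k(\lambda)$.

For the remaining upper bound, let $p>\max\{2,\tau_k(eB)\}$ and run the recursion with parameter $B$. We show by induction that $z_j\le\tau_j(eB)$. If this holds for some $j<k$, then $e^{z_j}\le\tau_{j+1}(eB)<p$. For $z\ge0$, the cubic Taylor lower bound on $e^z$ gives $(z-1)^2\le e^z-z$. Thus $(z_j-1)^2\le p-z_j$, and
$$
\ln\frac{z_{j+1}}B\le\frac{(p-1)(z_j-1)}{p-z_j}=z_j-1+\frac{(z_j-1)^2}{p-z_j}\le z_j .
$$
This completes the induction. Therefore $z_k<p$, so $B<\Lambda$ and $\rho(p)<1$. ∎

### A.3 Proof of Theorem 1

**Lemma 6.** *Suppose Assumption 1 holds. Let $p\ge2$, $\eta\in(0,1]$ and $\mu(A)\le\eta^k/C$. Then every $g\ge0$ satisfies*
$$
\mathbb E_\mu\big[g^{p-1}P^\pi(g\mathbf 1_A)\big]\le\big(B^{1/p}w_k(p)+\sqrt{B\eta}\big)\,\mathbb E_\mu[g^p].
$$

*Proof.* Let $T(x,x')=P^\pi(x'|x)\mathbf 1_A(x')$, $h_j=T^j\mathbf 1$ and $M=\mathbb E_\mu[g^p]$. Then $T\mathbf 1\le1$, $\mu T\le B\mu$ and $h_k\le C\mu(A)\le\eta^k$. Define
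$$
d(x)=\min\{j\ge1:h_j(x)\le\eta^j\}\in\{1,\dots,k\}.
$$
Write $T=T_1+T_2$, where $T_1$ keeps the entries with $d(x')<d(x)$.

Suppose $d(x)=j$. Every $x'$ with $d(x')\ge j$ has $h_{j-1}(x')\ge\eta^{j-1}$, so
$$
\eta^j\ge h_j(x)\ge\eta^{j-1}(T_2\mathbf 1)(x).
$$
Thus $T_2\mathbf 1\le\eta$. Hölder's inequality for the measure $\mu(x)T_2(x,x')$ now gives
$$
\mathbb E_\mu[g^{p-1}T_2g]\le(\eta M)^{1-1/p}(BM)^{1/p}\le\sqrt{B\eta}\,M.
$$

If $k=1$, then $T_1=0$ and we are done. Otherwise, take the $z_j$ from part 2 of Lemma 5 and set $b(x)=z_{k+1-d(x)}/p\in[0,1]$. Whenever $T_1(x,x')>0$, inequality (4) with $y=g(x)$ and $y'=B^{-1/p}g(x')$ gives
$$
(\Lambda/B)^{1/p}g(x)^{p-1}g(x')\le(1-b(x))\,g(x)^p+b(x')\,g(x')^p/B.
$$
Sum against $\mu(x)T_1(x,x')$. Since $T_1\mathbf 1\le1$ and $\mu T_1\le B\mu$, the right side sums to at most $\mathbb E_\mu[(1-b)g^p]+\mathbb E_\mu[bg^p]=M$. Hence $\mathbb E_\mu[g^{p-1}T_1g]\le B^{1/p}w_k(p)M$. ∎

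*Proof of Theorem 1.* Rescale so that $V_{\max}=1$. The argument also allows random rewards in $[0,1-\gamma]$. Let $l^\star$ attain $\epsilon_{\rm approx}$, and set
$$
\eta=\frac{(1-\rho)^2}{4B},\qquad\alpha=\frac{\eta^k}C,\qquad\zeta=\frac{\iota\ln(en)}n.
$$

**A Test Function for Each Candidate.** Fix $l$. The following objects do not depend on the data. Let
$$
\Delta=Q^l-Q^{l^\star},\qquad D=(|\Delta|-4H\epsilon_{\rm approx})_+ .
$$
Let $q$ be the largest value of $D$ with $\mu(D\ge q)\ge\alpha$. Then $A=\{D>q\}$ has mass at most $\alpha$. Define
$$
g=(D-\gamma q)\mathbf 1\{D\ge q\},\qquad\psi=g^{p-1},\qquad M=\mathbb E_\mu[g^p].
$$
We have $D\le q+g\mathbf 1_A$ everywhere. Hence $D-\gamma P^\pi D\ge g-\gamma P^\pi(g\mathbf 1_A)$ on $\{D\ge q\}$, a set that contains the support of $\psi$. Lemma 6 yields
$$
\mathbb E_\mu[\psi\,(D-\gamma P^\pi D)]\ge\frac{1-\rho}2M. \tag{6}
$$

The quantity $M$ also controls the error. Since $g\ge(1-\gamma)q$ on a set of mass at least $\alpha$, we have $q\le H(M/\alpha)^{1/p}$. For $\nu\le C\mu$, we have $\|g\|_{2,\nu}\le(CM)^{1/p}\le(M/\alpha)^{1/p}$. Using $D\le q+g$,
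$$
\mathrm{err}(Q^l)\le5H\epsilon_{\rm approx}+2H(M/\alpha)^{1/p}. \tag{7}
$$

**Concentration.** Let $\psi_i=\psi(x_i)$ and $Y_i=D(x_i)-\gamma D(s_i',\pi)\in[-1,1]$. Since $0\le g\le1$ and $p\ge2$, we have $\mathbb E_\mu[\psi^2]\le M$. By Bernstein's inequality, with probability at least $1-2Le^{-\iota}$, the following hold for every $l$:
$$
\frac1n\sum_i\psi_i^2\le2M+2\zeta,\qquad \mathbb E[\psi_1Y_1]\le\frac1n\sum_i\psi_iY_i+\sqrt{2M\zeta}+2\zeta. \tag{8}
$$

Now condition on $x_1,\dots,x_n$. The variables $\mathrm{TD}^{l^\star}_i$ are independent, each lies in an interval of length 1, and each has mean at most $2\epsilon_{\rm approx}$ in absolute value. Each opponent of $l^\star$ produces at most $n$ nonempty sets $I_t$. By Hoeffding's inequality, $\mathrm{loss}(l^\star)\le2\epsilon_{\rm approx}$ with probability at least $1-nLe^{-2\iota}$.

The two failure probabilities sum to at most $\delta$. We work on the event that neither failure occurs.

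**The Selected Candidate.** Let $l$ be the selected index. Both $l$ and $l^\star$ have loss at most $2\epsilon_{\rm approx}$. For this pair and every $t>0$,
$$
\sum_{i\in I_t}\big(|\Delta|(x_i)-\gamma|\Delta|(s_i',\pi)\big)\le S_t(l,l^\star)+S_t(l^\star,l)\le4\epsilon_{\rm approx}|I_t|+2\sqrt{\iota|I_t|}. \tag{9}
$$
When $D(x_i)>0$, the $i$-th summand on the left is at least $Y_i+4\epsilon_{\rm approx}$. Hence $\sum_{i\in I_t}Y_i\le2\sqrt{\iota|I_t|}$ for all $t>4H\epsilon_{\rm approx}$.

The function $\psi$ is nondecreasing in $D$ and vanishes where $D=0$. So for $y\ge0$, the set $\{i:\psi_i>y\}$ is either empty or one of these sets $I_t$. Write $\psi_{(1)}\ge\dots\ge\psi_{(n)}$ for the sorted values. Integrating over $y$ gives
$$
\sum_i\psi_iY_i\le2\sqrt\iota\int_0^1\sqrt{|\{i:\psi_i>y\}|}\,dy=2\sqrt\iota\sum_i\psi_{(i)}\big(\sqrt i-\sqrt{i-1}\big)\le2\sqrt{\iota\ln(en)\sum_i\psi_i^2}.
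$$
The last step uses $\sqrt i-\sqrt{i-1}\le i^{-1/2}$ and the Cauchy–Schwarz inequality.

If $M>\zeta$, combining this bound with (6) and (8) gives
$$
\frac{1-\rho}2M\le4\sqrt{\zeta M}+\sqrt{2\zeta M}+2\zeta\le8\sqrt{\zeta M}.
$$
So in all cases $M\le256\zeta/(1-\rho)^2$. Substituting into (7) proves the theorem. ∎

### A.4 Proof of Theorem 3

Take $R_{\max}=1$. We first build two MDPs indexed by $\sigma\in\{\pm1\}$, and then hide part of their state. We write $\mu(s)$ for the state marginal.

**Constants.** By (5), the hypothesis and continuity, there is a positive rational probability vector $u\in\mathbb R^k$ with
$$
\gamma_0\sum_{j<k}u_j(Bu_{j+1}/u_j)^{1/p}>1.
$$
For $\theta>1$, let $t_j=\lfloor\frac1p\log_\theta(Bu_{j+1}/u_j)\rfloor$ and $G=\sum_{j<k}u_j\theta^{t_j}$. Fix $\theta$ close enough to 1 that $\gamma_0G>1$. Then choose $\beta\in(0,\gamma_0/2]$ small enough that the second inequality below holds; the first follows from the definition of $t_j$:
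$$
u_j\theta^{pt_j}\le Bu_{j+1},\qquad\gamma_0(1-\beta)G\ge1+2\beta. \tag{10}
$$
Let $t=\max_jt_j$, which is at least 1 because $G>1$. Put
$$
u_{\min}=\min_ju_j,\qquad\omega=\min\{1,B-1\}(\theta^p-1),\qquad q_0=\min\Big\{1,\ \frac\beta{\theta-1},\ \omega u_{\min}\theta^{-pkt}\Big\}.
$$
All these constants depend only on $(k,B,p,\gamma_0)$.

Next define, for integers $\ell$,
$$
h=3\epsilon,\qquad\eta=\frac{h(1-\gamma)}{\gamma q_0(\theta-1)},\qquad f_\ell=\eta(\theta^\ell-1)_+,\qquad\kappa_\ell=\eta\theta^{\ell+t}.
$$
Take $c$ small enough that $\epsilon\le c$ implies $h\le\beta\theta^{-t}$ and $\kappa_2\le\beta$ for all $\gamma\ge\gamma_0$. Let $m\ge2$ be the largest integer with $\kappa_m\le\beta$. These choices ensure
$$
(1-\gamma)h\le\beta\eta,\qquad\kappa_\ell h\le\beta\eta\theta^\ell. \tag{11}
$$

**States, Rewards and Data.** There are three *hubs* $o,s_+,s_-$, and *ladder states* $(\ell,j)$ with level $1\le\ell\le m+t-1$ and type $1\le j\le k$. Levels $\ell<m$ are *regular*, and the others are *top* levels. The initial state is $o$.

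The actions are $0$ and $1$. The policy $\pi$ always takes action 1, and $\pi_0$ always takes action 0. All rewards equal $1/2$, except that $R(s_+,1)=1$ and $R(s_-,1)=0$.

The logging policy takes action 1 with probability $1/B$ in every state. Set
$$
\mu(o)=B/C,\qquad\mu(\ell,j)=\mu(o)\,\omega\,u_j\theta^{-p\ell},
$$
and divide the remaining mass equally between $s_+$ and $s_-$. The ladder has total mass at most $\min\{1,B-1\}\mu(o)$. Since $k\ge2$, we have $C\ge B^3/(B-1)\ge4B$. Hence every hub has mass at least $\mu(o)$.

**Transitions under Action 1.** For a regular level $\ell$, let $f_{\ell,j}=f_{\ell+t_j}$ for $j<k$, let $f_{\ell,k}=0$, and let $F_\ell=\sum_ju_jf_{\ell,j}$. Then $F_\ell\ge\eta(G\theta^\ell-1)$. By (10), (11) and $\kappa_\ell\le\beta$,
$$
\gamma(1-\kappa_\ell)(h+F_\ell)\ge\big(h-2\beta\eta\theta^\ell\big)+\eta\big((1+2\beta)\theta^\ell-1\big)=h+f_\ell.
$$
Since also $\gamma(1-\kappa_\ell)h\le h+f_\ell$, there is $q_\ell\in[0,1]$ with
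$$
\gamma(1-\kappa_\ell)(h+q_\ell F_\ell)=h+f_\ell. \tag{12}
$$
Define the biases $b_{\ell,j}=(1-\kappa_\ell)q_\ell(F_\ell-f_{\ell,j})$. Both $F_\ell$ and $f_{\ell,j}$ lie in $[0,\kappa_\ell]$, so
$$
|b_{\ell,j}|\le\kappa_\ell,\qquad\sum_ju_jb_{\ell,j}=0. \tag{13}
$$

The kernel $P_1$ of action 1 is as follows.

- The states $s_+$ and $s_-$ are absorbing.
- From $o$, move to $(1,1)$ with probability $q_0$, and otherwise stay at $o$.
- From a regular state $(\ell,j)$, move to $s_\pm$ with probability $(\kappa_\ell\pm\sigma b_{\ell,j})/2$. If $j<k$ and $\ell+t_j\ge1$, move to $(\ell+t_j,j+1)$ with probability $(1-\kappa_\ell)q_\ell$. All remaining probability goes to $o$.
- From a top state $(\ell,j)$, move to $s_\pm$ with probability $\big(1\pm\sigma(h+f_\ell)/\gamma\big)/2$.

The last rule is valid because $h+f_\ell\le\beta+\kappa_m\le2\beta\le\gamma$.

**Transitions under Action 0.** We first check that $\mu P_1\le B\mu$.

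- A hub receives at most its own mass plus the mass of the ladder, which is at most $B$ times its own mass.
- The only type-1 state that receives mass is $(1,1)$. It receives $q_0\mu(o)\le\mu(1,1)$.
- The state $(\ell,j+1)$ receives mass only from $(\ell-t_j,j)$. By (10), that state has mass at most $B\mu(\ell,j+1)$.

Therefore $\xi=(B\mu-\mu P_1)/(B-1)$ is a probability distribution. Let action 0 draw the next state from $\xi$, regardless of the current state. Then $\frac1B\mu P_1+(1-\frac1B)\xi=\mu$. So $\mu$ is stationary for the logging policy, and part 1 of Assumption 1 follows.

**Coverage.** For part 2 of Assumption 1, it suffices to bound the state distribution after $k$ transitions by $(C/B)\mu=\mu/\mu(o)$. If the first action is 0, this distribution is
$$
\xi P_1^{k-1}\le\frac{B^k}{B-1}\mu\le\frac CB\mu.
$$

Suppose the first action is 1. The bound is trivial at the hubs, since each has mass at least $\mu(o)$. Consider a ladder state $(\ell,j)$. Each ladder state has at most one predecessor under $P_1$. Tracing back $j\le k$ steps, a path ending at $(\ell,j)$ must have made the move $o\to(1,1)$ at one specific time. The probability of ending there is thus at most $q_0$, and it is zero unless
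$$
\ell=1+t_1+\dots+t_{j-1}\le kt.
$$
For such $\ell$, we have $q_0\le\mu(\ell,j)/\mu(o)$, as required.

The same argument applies at every time to the chain started at $o$. So all state-action distributions under $\pi$, including $d_0\times\pi$, are at most $C\mu$.

**Realizability.** Let $v=2(1-\gamma)V^\pi-1$. It is the unique function with $v(s_\pm)=\pm1$ and $v=\gamma P_1v$ at all other states. We claim that
$$
v(o)=\sigma h,\qquad v(\ell,j)=\sigma(h+f_\ell).
$$
At $o$, the required equation is $h=\gamma(h+q_0f_1)$, which is the definition of $\eta$. At top states it is immediate. At a regular state, (12) gives
$$
\gamma(P_1v)(\ell,j)=\sigma\gamma\big[b_{\ell,j}+(1-\kappa_\ell)(h+q_\ell f_{\ell,j})\big]=\sigma\gamma(1-\kappa_\ell)(h+q_\ell F_\ell)=\sigma(h+f_\ell).
$$
Thus $Q^\pi(s,1)=V^\pi(s)$ does not depend on the type. Neither does $Q^\pi(s,0)=\frac12+\gamma\mathbb E_\xi V^\pi$. The two candidates are these $Q$-functions for $\sigma=+1$ and $\sigma=-1$.

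**Information in a Tuple with Types Erased.** Let $\mathbb P_\sigma$ be the law of one tuple after the types of its two states are erased. Rewards are determined by the remaining information. Let $\mu_{\rm top}$ be the mass of the top levels.

By (13), the erased law under action 1 depends on $\sigma$ only when the first state is at a top level. This contributes at most $\mu_{\rm top}/B$ to the total variation distance. For the same reason, the two versions of $\xi$ are within $\mu_{\rm top}/(B-1)$ in total variation. Action 0 therefore contributes at most another $\mu_{\rm top}/B$.

We have $\mu_{\rm top}\le\mu(o)\theta^{-p(m-1)}$, and maximality of $m$ gives $\theta^{-(m-1)}<\eta\theta^{t+2}/\beta$. Hence
$$
\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le\frac2C\Big(\frac{3\,\theta^{t+2}}{\beta\gamma_0q_0(\theta-1)}\Big)^p\Big(\frac\epsilon H\Big)^p.
$$
After decreasing $c$ if necessary, the assumed bound on $n$ gives $\mathrm{TV}(\mathbb P_+^n,\mathbb P_-^n)\le1/8$.

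**Hiding the Types.** Choose an integer $N\ge32n^2/u_{\min}$ such that every $u_jN$ is an integer. Replace each level by $N$ named states, and assign type $j$ to exactly $u_jN$ of them. A draw of $(\ell,j)$, whether from $\mu$ or from a transition, now returns a uniformly random state of that level and type. The family consists of the resulting MDPs for both signs and all assignments.

This replacement preserves values, stationarity and all density ratios. The distribution $\mu$ is uniform within each level, and the candidates depend only on levels. So the objects listed in the theorem are shared by the whole family, which proves part 1.

Now draw the assignments uniformly at random. The data can be generated in three stages:

1. Draw the tuples in the original MDP, with their types.
2. Give each occurrence of $(\ell,j)$ an independent uniform index in $\{1,\dots,u_jN\}$.
3. In each level, map the (type, index) pairs to names by a uniformly random bijection.

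There are at most $2n$ occurrences. With probability at least $1-2n^2/(u_{\min}N)\ge15/16$, no two share a level, type and index. Conditional on this event and on the first stage, the names within each level are uniformly random and distinct, whatever the types are.

For each sign, the law of the dataset is therefore within $1/16$ of a fixed randomized transformation of $\mathbb P_\sigma^n$. The two laws of the dataset are then within $1/8+2/16=1/4$ in total variation. Under a uniformly random sign, every test for $\sigma$ errs with probability at least $3/8$.

**Conclusion.** The point mass at the state-action pair $(o,1)$ is an admissible $\nu$, because that pair has mass $1/C$. Moreover,
$$
Q^\pi(o,1)=J(\pi)=\big(\tfrac12+\tfrac32\sigma\epsilon\big)V_{\max}.
$$
An estimate with $\mathrm{err}\le\epsilon V_{\max}$ therefore identifies $\sigma$.

In every member, $Q^{\pi_0}=R+\gamma V_{\max}/2$ and $J(\pi_0)=V_{\max}/2$. A choice between $\pi$ and $\pi_0$ with regret at most $\epsilon V_{\max}$ thus also identifies $\sigma$. Each task fails with average probability at least $3/8$, and hence with at least that probability on some member. This proves parts 2 and 3. ∎

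### A.5 Selecting $Q^\star$

For the upper bound, use $\max_{a'}Q^l(s',a')$ in the TD errors and measure all errors against $Q^\star$. The Bellman residual of $Q^{l^\star}$ is still at most $2\epsilon_{\rm approx}$. For each $l$, let $\pi_l$ be a deterministic greedy policy for $|\Delta|$, which does not depend on the data. Then
$$
\Big|\max_{a'}Q^l(s',a')-\max_{a'}Q^{l^\star}(s',a')\Big|\le|\Delta|(s',\pi_l).
$$
So (9) holds with $\pi_l$ in place of $\pi$, and the rest of Appendix A.3 applies with the kernel $P^{\pi_l}$.

For the lower bound, delete action 0 from the construction in Appendix A.4 and keep the state distribution $\mu$. Then $Q^\star=Q^\pi$. The inequalities $\mu P_1\le B\mu$, $P_1^k(\cdot|s)\le C\mu$ and $d_0\le C\mu$ still hold, although $\mu$ need not be stationary. The erased tuples are within $\mu_{\rm top}$ in total variation, so only the constant $c$ changes. The example used for $p^\star=2$ already has a single action. ∎
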